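# Hesitant Oracles for Clustering under a Hidden Linear Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with same-cluster queries relies on a margin, but the margin may hold only in the expert's own representation. If that representation is an unknown linear image of $n$ points in $\mathbb R^d$, exact recovery with a perfect oracle takes $2^{\Omega(d)}$ queries in the worst case. We show that an oracle that sometimes answers "not-sure" can be exponentially more useful, and we characterize when.

In our model, $k$ clusters have a $\gamma$-margin about their means in the hidden embedding. The oracle confirms a pair from one cluster with probability $g(s)$ and otherwise abstains. Here $g$ is nonincreasing, and $s\in[0,2]$ is the hidden distance in units of the cluster radius. Answers are independent across pairs and do not change when a query is repeated.

For oracles that recognize all pairs from different clusters, we prove two dichotomies. For embeddings of fixed dimension, $\mathrm{poly}(d,k,\log n)$ queries suffice if and only if $g(s^\kappa)-g(s)\ge s^\kappa$ for some $\kappa>1$ and all small $s$. For embeddings of arbitrary dimension, they suffice for every fixed $\gamma>1$ if and only if, away from $s=2$, the drop of $g$ on every interval is at least polynomial in its length. Exponential, Gaussian and Student-$t$ profiles satisfy both conditions. Our algorithms run in polynomial time and need only the constants in these conditions, not $g$ itself. The first also tolerates abstention between clusters if each cluster has a sufficiently central point.

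## 1 Introduction

A data set usually admits many reasonable clusterings, and a little supervision is a natural way to select the intended one. In the semi-supervised active clustering (SSAC) framework of Ashtiani, Kushagra and Ben-David [2], an expert tells the learner whether two points share a cluster. If the clusters have a fixed margin about their means, $O(k^2\log k+k\log n)$ queries recover them in any dimension.

Kim and Ghosh [13, 14] let the expert answer *not-sure*, depending on the distance between the two points. Their algorithm works in the expert's own embedding and steers its queries away from uncertain pairs. They point out that this embedding is unavailable for real data, and leave learning it as future work.

Even an unknown linear embedding is a serious obstacle. Bressan, Cesa-Bianchi, Lattanzi and Paudice [5, 6] recover such clusters with $O(\log n)$ perfect queries, but with a factor exponential in the dimension $d$. They also prove that such a factor is necessary. In active classification, barriers of this kind have been bypassed by adding stronger queries, such as comparisons [10, 12].

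We keep the same-cluster query and ask: "Can the hesitation of an expert replace knowledge of the expert's embedding?" We describe hesitation by a profile $g$, the probability of confirming a same-cluster pair as a function of its hidden distance. The perfect oracle has a constant profile, and the local distance-weak oracle of [14] has a step profile. Other natural choices are the exponential law of human generalization [17] and the Gaussian and Student-$t$ similarities used in t-SNE [19].

Theorem 1 determines exactly which nonincreasing profiles allow polynomially many queries, for oracles that recognize all pairs from different clusters. If the hidden dimension is fixed, only the behavior of $g$ near zero matters. If it is arbitrary, $g$ must have no flat spot in $[0,2)$. The perfect oracle fails both conditions, and the three smooth profiles above satisfy both. For the step profile of [14], the answer is negative when its parameter $\rho$ is constant. It becomes positive, in fixed hidden dimension, when the oracle is weakened to $\rho$ of order $1/\sqrt d$.

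That imperfect answers can carry information is known in other settings. Yan, Chaudhuri and Javidi [20] use abstention rates near a decision boundary, with queries that can be synthesized and repeated. Dekel, Gentile and Sridharan [7] exploit label noise of a known linear form. Here the data set is arbitrary, the profile is unknown and may be discontinuous, answers are persistent, and every point must be clustered correctly.

We build on several existing tools. Removing inferred points in rounds follows [5, 12]. Our inference rule uses optimal design [15], as in [16], together with Barvinok's polynomial lifting [3]. We process the answers with the Isotron of Kalai and Sastry [11], analyzed without a Lipschitz assumption through a calibration argument related to [9, 11]. Our lower bounds start from the nearly orthogonal instances of [8, 16].

## 2 Problem Setting

The learner receives a set $\mathcal X\subset\mathbb R^d$ of $n$ points and the numbers $k$ and $\gamma>1$. The oracle holds a clustering $\mathcal C=\{C_1,\dots,C_k\}$ and a matrix $A\in\mathbb R^{m\times d}$, both unknown to the learner. Write $\|v\|_A=\|Av\|_2$. Let $\mu_i$ be the mean of $C_i$, and let $r_i=\max_{x\in C_i}\|x-\mu_i\|_A$.

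**Definition 1 (Hidden $\gamma$-margin).** The clustering has a hidden $\gamma$-margin if $\|y-\mu_i\|_A>\gamma r_i$ for all $i$ and all $y\in\mathcal X\setminus C_i$.

We assume this throughout. The papers [2, 14] also require each point to be closest to its own center. Our algorithms do not need that requirement, and our hard instances satisfy it.

**Definition 2 (Graded distance-weak oracle).** Let $\nu\ge1$, and let the *profile* $g:[0,2]\to[0,1]$ be nonincreasing. A $(\nu,g)$ oracle answers a query on distinct points $x,y$ with $1$ (same), $0$ (not-sure) or $-1$ (different), as follows.

- (a) Let $x\in C_i$ and $y\in C_j$ with $i\ne j$. Then $Q(x,y)=0$ if $\|x-y\|_A<(\nu-1)\min\{\|x-\mu_i\|_A,\|y-\mu_j\|_A\}$, and $Q(x,y)=-1$ otherwise.
- (b) Let $x,y\in C_i$. Then $Q(x,y)=1$ with probability $g(\|x-y\|_A/r_i)$, and $Q(x,y)=0$ otherwise. We read $0/0$ as $0$.

The choices in (b), called *coins*, are independent across unordered pairs and are made only once.

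The $(\nu,\rho)$ local distance-weak oracle of [14] has $g(s)=\mathbf 1[s\le2\rho]$. The perfect oracle has $\nu=1$ and $g\equiv1$.

Call $x\in C_i$ *decisive* if $\nu\|x-\mu_i\|_A\le\gamma r_i$. A decisive point receives $-1$ against every $y\notin C_i$, because
$$\|x-y\|_A>\gamma r_i-\|x-\mu_i\|_A\ge(\nu-1)\|x-\mu_i\|_A .$$
If $\nu\le\gamma$, every point is decisive. In that case $Q(x,y)\neq-1$ exactly when $x$ and $y$ share a cluster.

**Problem Formulation.** The goal is to output $\mathcal C$ exactly. A family of instances is *tractable* if some algorithm does so on each instance with probability at least $2/3$, using a number of queries polynomial in $d$, $k$ and $\log n$. Running times count real arithmetic operations.

Both of our algorithms use the following frame. Section 3 specifies the pool, the scores, the cover rule and the parameters.

> **Algorithm 1: SSAC with a hidden embedding**
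>
> Set $R=\mathcal X$ and $L=\emptyset$.
>
> **Phase 1.** While $|R|\ge n_0$, perform the following round. Give up if more than $T$ rounds are needed.
> 1. Draw a uniform pivot $o\in R$. It defines a *pool* $P\subseteq R$ inside its cluster. Membership in $P$ is tested by one query against $o$.
> 2. Draw $M$ independent uniform points from $R$ and test them. If fewer than $N$ lie in $P$, abandon the round. Otherwise let $U$ be the first $N$ that do.
> 3. Choose $h$ of these at random to form $S$, and compute their scores.
> 4. Apply the *cover rule* to obtain $E\subseteq\mathcal X$ and $z\in S$. Move $U$ from $R$ to $L$. Attach each remaining point of $E\cap R$ to $z$ and delete it from $R$.
>
> **Phase 2.** Move $R$ to $L$ and query all pairs in $L$. Join two points unless their answer is $-1$. Output the distinct closed neighborhoods that are cliques, each together with the points attached to its members.

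## 3 SSAC with Graded Distance-Weak Oracles

Hesitation is informative at the distances where its probability changes. The next definition makes this quantitative.

**Definition 3.** A profile $g$ is

- *responsive at zero* if there are $\kappa>1$ and $s_0\in(0,1)$ such that $g(s^\kappa)-g(s)\ge s^\kappa$ for all $0<s\le s_0$;
- *steep on $[0,s_1]$* if there are $c,\kappa>0$ such that $g(s)-g(s')\ge c(s'-s)^\kappa$ for all $0\le s<s'\le s_1$;
- *nowhere flat* if it is steep on $[0,s_1]$ for every $s_1<2$.

For example, $e^{-s}$, $e^{-s^2}$ and $1/(1+s^2)$ are steep on $[0,2]$ and responsive at zero.

**Theorem 1.** *Fix a profile $g$, and consider $(\nu,g)$ oracles with $\nu\le\gamma$.*

1. *For any fixed $m\ge1$ and $\gamma>1$, the instances with hidden dimension $m$ are tractable if and only if $g$ is responsive at zero.*
2. *The instances with unrestricted hidden dimension are tractable for every fixed $\gamma>1$ if and only if $g$ is nowhere flat.*

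*When the respective condition holds, the algorithm runs in polynomial time and depends on $g$ only through the constants in Definition 3.*

This section gives the algorithms. Section 4 gives the lower bounds and completes the proof.

### Three Tools

The first tool extends information about a sample to unqueried points. Let $D_t=\binom{d+t}{t}$.

**Lemma 1 (Polynomial hulls).** *Let $t\ge1$ be an integer. For each nonempty $W\subseteq\mathcal X$, one can compute in time $\mathrm{poly}(n,D_t)$ a set $E_t(W)$ with $W\subseteq E_t(W)\subseteq\mathcal X$, so that the following hold.*

1. *Every polynomial $\pi$ of degree at most $t$ satisfies $|\pi(u)|\le\sqrt{2D_t}\,\max_W|\pi|$ for all $u\in E_t(W)$.*
2. *Let $S$ consist of $h\ge c_0\alpha^{-2}\big(KD_t^2\log(2K)+\log(1/\eta)\big)$ independent uniform points of $P\subseteq\mathcal X$, where $c_0$ is an absolute constant. With probability at least $1-\eta$, every union of at most $K$ hulls covers fractions of $S$ and of $P$ that differ by at most $\alpha$.*

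*Proof.* Let $\psi(x)\in\mathbb R^{D_t}$ list the monomials of degree at most $t$. By the Kiefer–Wolfowitz theorem and its algorithmic form [15, 18], we can compute in polynomial time a distribution $\omega$ on $W$ with the following property. For $\Sigma=\sum_x\omega_x\psi(x)\psi(x)^\top$, every $u\in W$ satisfies
$$\psi(u)\in\operatorname{range}\Sigma,\qquad \psi(u)^\top\Sigma^+\psi(u)\le2D_t .$$
Let $E_t(W)$ be the set of all $u\in\mathcal X$ that satisfy these two conditions. Cauchy–Schwarz gives $\pi(u)^2\le2D_t\sum_x\omega_x\pi(x)^2$, which proves part 1.

Since $\mathcal X$ is finite, the range condition can be enforced by adding to $\Sigma^+$ a large multiple of the projection onto $\ker\Sigma$. So each hull is cut out of $\mathcal X$ by one polynomial inequality of degree at most $2t$. Such sets have VC dimension at most $D_t^2$, and their $K$-fold unions have VC dimension $O(KD_t^2\log(2K))$ [4]. Part 2 follows because $O(\alpha^{-2}(v+\log(1/\eta)))$ samples give uniform convergence within $\alpha$ for a class of VC dimension $v$ [1]. ∎

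The second tool extracts numerical information from persistent answers. For $z\in C_i$ and $x\in\mathbb R^d$, put
$$f(x,z)=\|x-z\|_A^2/r_i^2,$$
with $f=0$ if $r_i=0$. Put $G(u)=g(\sqrt u)$ on $[0,4]$. Extend $G$ by $1$ for $u<0$ and by $0$ for $u>4$. A *score* $q(x,z)\in[0,1]$ is *$\xi$-accurate* if
$$G(f(x,z)+\xi)-\xi\ \le\ q(x,z)\ \le\ G(f(x,z)-\xi)+\xi. \tag{1}$$

> **Algorithm 2: Scores of $x_1,\dots,x_N$ against $z$**
> 1. Let $Y_j=\mathbf 1[Q(x_j,z)=1]$.
> 2. Let $V\subseteq\mathbb R^N$ be the space of vectors $(\pi(x_j-z))_j$, where $\pi$ ranges over quadratic forms. Let $\Pi$ be the orthogonal projection onto $V$.
> 3. Set $v^0=0$. For $l=0,\dots,N-1$, let $q^l$ be the projection of $Y$ onto the cone $\{q:q_j\le q_{j'}\text{ whenever }v^l_j\le v^l_{j'}\}$, and set $v^{l+1}=v^l+\Pi(Y-q^l)$.
> 4. Choose $l$ uniformly, and return $q(x_j,z)=q_j^l$.

**Lemma 2 (Scores).** *Let $U,Z\subseteq C_i$ be disjoint sets, chosen independently of the coins of the pairs in $U\times(U\cup Z)$. Let $S$ be a uniformly random $h$-subset of $U$. For each $z\in S\cup Z$, run Algorithm 2 on $U\setminus\{z\}$. If $|U|$ exceeds a fixed polynomial in $d,h,|Z|,1/\xi,1/\eta$, then with probability at least $1-\eta$ all scores $q(x,z)$ with $x\in S$, $z\in S\cup Z$ and $x\ne z$ are $\xi$-accurate.*

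*Proof.* Consider one run, and use the inner product $\langle u,v\rangle=\frac1N\sum_ju_jv_j$. Write $f_j=f(x_j,z)$ and $p_j=G(f_j)$. Then $f\in V\cap[0,4]^N$, and the $Y_j$ are independent with means $p_j$.

A small shift of $q^l$, up or down, on one of its level sets stays in the cone. So on each level set, $q^l$ equals the average of $Y$. In particular $q^l\in[0,1]^N$, and
$$\langle q^l-Y,H(q^l)\rangle=0\quad\text{for every function }H\text{ applied coordinatewise}. \tag{2}$$
Since $v^l$ lies in the cone, we also have $\langle Y-q^l,v^l\rangle\le0$. Hence $\|v^{l+1}\|^2\le\|v^l\|^2+1$, and
$$\frac1N\sum_l\langle q^l-Y,f\rangle=-\frac{\langle v^N,f\rangle}N\le\frac4{\sqrt N}. \tag{3}$$

Now take the nonincreasing function $H(q)=\sup\big(\{0\}\cup\{u\in[0,4]:G(u)\ge q\}\big)$. Define the loss of score $q_j$ as $(q_j-p_j)(f_j-H(q_j))$. The loss is nonnegative, because $f_j>H(q_j)$ implies $p_j<q_j$, and $f_j<H(q_j)$ implies $p_j\ge q_j$.

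If the upper bound in (1) fails, then $f_j\ge\xi$, $H(q_j)\le f_j-\xi$ and $q_j-p_j>\xi$. If the lower bound fails, then $f_j+\xi\le4$, $H(q_j)\ge f_j+\xi$ and $p_j-q_j>\xi$. In both cases the loss exceeds $\xi^2$.

By (2), the average loss of $q^l$ equals
$$\langle q^l-Y,f\rangle+\langle Y-p,\ f-H(q^l)\rangle .$$
Both $f$ and $H(q^l)$ are integrals over $[0,4]$ of the indicators of their superlevel sets. Each of these sets has the form $\{j:v_j\le\theta\}$ with $v\in V$ and $\theta\in\mathbb R$. Since $\dim V\le d^2$, Sauer's lemma allows at most $(N+1)^{d^2+1}$ such sets $I$.

The second term is therefore at most $8\max_I|\langle Y-p,\mathbf 1_I\rangle|$. By Hoeffding's inequality, this has expectation $O(d\sqrt{\log N/N})$. Together with (3), the expected fraction of inaccurate scores is $O(\xi^{-2}d\sqrt{\log N/N})$.

Finally, imagine that the runs for all $z\in U\cup Z$ are made before $S$ is drawn. A union bound over the at most $h(h+|Z|)$ randomly placed pairs proves the lemma. ∎

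The third tool reduces recovery to the analysis of one round. Given $\lambda,\chi,\delta\in(0,1)$, $N\ge4$ and a large absolute constant $c_1$, set
$$T=\Big\lceil\frac{c_1\log(2n/\delta)}{\lambda\chi}\Big\rceil,\quad \eta=\frac{\delta}{8T},\quad M=\Big\lceil\frac{2N}\lambda\Big\rceil,\quad n_0=\Big\lceil\frac{M^2}\eta\Big\rceil. \tag{4}$$
Neither $T$ nor $\eta$ depends on $h$ or $N$, so these can be chosen afterwards.

**Lemma 3.** *Count a repeated point among the $M$ draws as a failure. Suppose that each round, given a past without failures, has the following properties.*

1. *With probability at least $1/4$, $|P|\ge\lambda|R|$.*
2. *Outside further failure events of total probability at most $3\eta$, a round that reaches Step 4 yields a set $E$ inside the cluster of $z$ with $|E\cap P|\ge\chi|P|$.*

*Then with probability at least $1-\delta$, Phase 1 finishes without failure. If moreover the final $L$ contains a decisive point of each cluster, the output is $\mathcal C$. Phase 2 uses at most $(T(N+1)+n_0)^2$ queries, even if the pivots are also moved to $L$.*

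*Proof.* A repetition has probability at most $\eta$ per round. So the total failure probability is at most $4T\eta=\delta/2$.

If $|P|\ge\lambda|R|$, Chebyshev's inequality shows that the round reaches Step 4 with probability at least $1/2$. Barring failure, such a round multiplies $|R|$ by at most $1-\lambda\chi$. Each round is of this kind with conditional probability at least $1/8$. By a Chernoff bound, $T$ rounds suffice except with probability $\delta/2$.

In the graph of Phase 2, each $C_i\cap L$ is a clique, and it is the closed neighborhood of a decisive point $x^*$. Conversely, the closed neighborhood of any $x\in C_i\cap L$ contains $C_i\cap L$. If that neighborhood is a clique, it lies in the closed neighborhood of $x^*$, and so equals $C_i\cap L$. All attached points share the cluster of the point to which they are attached. ∎

### Low-Dimensional Embeddings

When $m$ is small, any large sample contains many points that nearly coincide in the embedding. The highest scores reveal such a group, and its hull stays inside the cluster. Phase 1 uses only whether an answer equals $1$, so we can allow $\nu>\gamma$. In that case we assume a central point in each cluster, as Kim and Ghosh do.

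**Theorem 2.** *Let $0<\epsilon\le\min\{1,\gamma-1\}$. Assume that $\nu\le\gamma$, or that each $C_i$ contains a point within hidden distance $(\gamma/\nu-\epsilon)r_i$ of $\mu_i$, where $\epsilon\le\gamma/\nu$. Suppose that*
$$0<a<b\le\epsilon/7,\qquad g(a)-g(b)\ge\Delta>0,$$
*and let $t=\lceil44\,db^2/\epsilon^2\rceil$. Given $m,\epsilon,a,b,\Delta$, Algorithm 1 recovers $\mathcal C$ with probability at least $1-\delta$ using*
$$\mathrm{poly}\big(k,\ (9/a)^m,\ 1/\Delta,\ D_t,\ \log n,\ 1/\delta\big)$$
*queries. The degree of this polynomial is an absolute constant. The running time is polynomial in $n$ and this bound.*

*Proof.* Use the pool $P=\{x\in R\setminus\{o\}:Q(x,o)=1\}$, and move $o$ to $L$ in Step 1. Every coin read in an earlier round has an endpoint outside $R$. So the coins inside $R$ are fresh, and Lemma 2 applies with $Z=\emptyset$.

Let $B=\lceil(9/a)^m\rceil$. By the volumetric covering bound, each $C_i$ splits into at most $B$ *cells* of hidden diameter at most $ar_i/2$. The cells appear only in the analysis. Set
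$$\lambda=\frac{\Delta}{8kB},\qquad \chi=\frac1{2B},\qquad \xi=\min\Big\{\frac{a^2}2,\frac\Delta3\Big\}.$$
Let $h\ge2B$ be a multiple of $B$ that is large enough for Lemma 1 with $K=1$ and $\alpha=\chi$. Choose $N$ by Lemma 2.

*Cover rule.* Among all $W\subseteq S$ of size $h/B$ and all $z\in W$, maximize $\min_{x\in W\setminus\{z\}}q(x,z)$. This only requires sorting the scores for each $z$. Return $E=E_t(W)$ and $z$.

*Pool size.* With probability at least $1/2$, the cell of the pivot contains at least $|R|/(2kB)$ points of $R$. Each of them other than $o$ enters $P$ independently with probability at least $g(a)\ge\Delta$. The expected size of $P$ is then at least $2\lambda|R|\ge8$. Chebyshev's inequality gives property 1 of Lemma 3.

*Correctness of the cover.* Assume the conclusions of Lemmas 1 and 2. Some cell contains $h/B$ points of $S$. Pairs in that cell have $f+\xi\le a^2$, so their scores are at least $g(a)-\xi$. The same bound therefore holds for the selected scores. For $x\in W\setminus\{z\}$, (1) gives
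$$G(f(x,z)-\xi)\ge g(a)-2\xi>g(b).$$
Thus $f(x,z)<b^2+\xi$, and $\|x-z\|_A\le2br_i$, where $z\in C_i$.

Apply Lemma 1 to $\pi(x)=\big(y^\top A(x-z)\big)^t$ for all unit vectors $y\in\mathbb R^m$. Since $t\le d$, we have $(2D_t)^{1/t}\le4ed/t$. So every $u\in E$ satisfies
$$\|u-z\|_A^2\le16e\,\frac{db^2}{t}\,r_i^2\le\epsilon^2r_i^2. \tag{5}$$
Then $\|u-\mu_i\|_A\le\gamma r_i$, and the margin gives $u\in C_i$. Also, $E$ contains a $1/B$ fraction of $S$, and hence a $\chi$ fraction of $P$. This proves property 2 of Lemma 3.

*Decisive points.* If $\nu\le\gamma$, all points are decisive. Otherwise, the assumed central point of $C_i$ either ends up in $L$ or is attached to some $z\in L$. In the second case, (5) gives $\|z-\mu_i\|_A\le(\gamma/\nu)r_i$. So $L$ contains a decisive point of each cluster, and Lemma 3 applies. The numbers $T,h,N,M,n_0$ are all polynomial in the stated quantities. ∎

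### Embeddings of Arbitrary Dimension

When $m$ is large, a cluster may contain no close pairs at all. We instead group points that have nearly equal distances to a few random reference points. Such points have nearly equal distances to the mean of the references, which approximates the cluster center.

**Theorem 3.** *Let $\nu\le\gamma$, $\epsilon=\min\{1,\gamma-1\}$ and $\tau=\epsilon^2/16$. Suppose that $g$ is steep on $[0,\sqrt{4-\tau}]$ with known constants $c,\kappa$. Then, for every $m$, Algorithm 1 recovers $\mathcal C$ with probability at least $1-\delta$, using $\mathrm{poly}(d,k,\log n,1/\delta)$ queries and $\mathrm{poly}(d,k,n,1/\delta)$ time. The polynomials depend only on $c$, $\kappa$ and $\gamma$.*

*Proof.* Let $P$ be the intersection of $R$ with the cluster of the pivot. Membership tests treat the answers $0$ and $1$ alike, so they read no coins. The pivot stays in $R$ unless Step 4 removes it. With $\lambda=1/(2k)$, property 1 of Lemma 3 holds. Set $\chi=1/2$ and
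$$w=\frac{\tau}{3\sqrt{2D_2}},\quad \xi=\min\Big\{w,\frac c4\Big(\frac w4\Big)^\kappa\Big\},\quad \ell=\Big\lceil\frac{32}{\epsilon^2}\Big\rceil,\quad J=\Big\lceil\log_2\frac1\eta\Big\rceil,\quad K=\Big\lceil\frac1\xi+2\Big\rceil^{\ell+1}.$$
Choose $h$ by Lemma 1 with $t=2$ and $\alpha=1/(2J)$. Let $N$ exceed by $\ell J$ the size required in Lemma 2 with $|Z|=\ell J$.

*References.* Consider the first round that passes Step 2 with a pivot in $C_i$. We recognize it by comparing the pivot with earlier pivots. Barring earlier failures, no point of $C_i$ has yet left $R$, so $P=C_i$.

Before choosing $S$, set aside the first $\ell J$ points of $U$ as a reference set $Z_i$, arranged in $J$ tuples of length $\ell$. They move to $L$ with the rest of $U$, and they are reused in all later rounds for $C_i$. Every coin read in an earlier round has both endpoints outside $R$. So Lemma 2 applies in each round with $Z=Z_i$.

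Call a tuple *good* if its mean $\bar z$ satisfies $\|\bar z-\mu_i\|_A\le\epsilon r_i/4$. Since $\mathbb E\|\bar z-\mu_i\|_A^2\le r_i^2/\ell$, each tuple is good with probability at least $1/2$. So some tuple is good except with probability $\eta$.

*Cover rule.* Divide $[0,1]$ into bins of width $\xi$. For each tuple $(z_1,\dots,z_\ell)$, do the following.

1. Partition $S$ into *classes* according to the bins of $q(x,z_1),\dots,q(x,z_\ell)$.
2. In each class, choose a point $y$. Make $\{y\}$ one *group*, and split the rest of the class into groups according to the bin of $q(x,y)$.
3. Take the union of the hulls $E_2(W)$ over these at most $K$ groups $W$.

Return the intersection $E$ of the $J$ unions, and any $z\in S$.

Assume the conclusions of Lemmas 1 and 2. Each union contains $S$, so it misses at most a $1/(2J)$ fraction of $P$. Hence $E$ contains half of $P$. It remains to show that the union of a good tuple lies in $C_i$.

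*Correctness of the cover.* If $r_i=0$, the coordinates of $A(x-\mu_i)$ vanish on $S$ and hence on every hull, which proves the claim. Assume $r_i>0$.

We first show that if $q(x,v)$ and $q(x',v)$ lie in the same bin, then
$$\min\{f(x',v),\,4-\tau\}<f(x,v)+3w. \tag{6}$$
Otherwise, write $f=f(x,v)$. By (1) and steepness,
$$q(x,v)-q(x',v)\ge G(f+w)-G(f+2w)-2\xi\ge c(w/4)^\kappa-2\xi\ge2\xi,$$
which is impossible within one bin.

Now fix a good tuple, one of its classes, a group $W$ in that class, and points $x\in W$ and $u\in E_2(W)$. The hull of a single point is that point, by part 1 of Lemma 1. So we may assume $W\ne\{y\}$.

*Case 1: $f(x',z_j)\le4-\tau$ for all $j$ and all $x'$ in the class.* By (6), the quadratic polynomial
$$\pi(v)=\frac1\ell\sum_j\big(f(v,z_j)-f(x,z_j)\big)=\frac{\|v-\bar z\|_A^2-\|x-\bar z\|_A^2}{r_i^2}$$
is bounded in absolute value by $3w$ on $W$. Lemma 1 gives $\pi(u)\le\tau$, so $\|u-\bar z\|_A\le\|x-\bar z\|_A+\epsilon r_i/4$. Since the tuple is good, $\|u-\mu_i\|_A\le(1+3\epsilon/4)r_i$. Hence $u\in C_i$.

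*Case 2: $f(x',z_j)>4-\tau$ for some $j$ and some $x'$ in the class.* By (6), every $v$ in the class has $f(v,z_j)>4-2\tau$. The parallelogram law gives
$$\|v+z_j-2\mu_i\|_A^2\le4r_i^2-\|v-z_j\|_A^2\le2\tau r_i^2 .$$
So the class lies in a hidden ball of radius $\sqrt{2\tau}\,r_i$, and $f(\cdot,y)\le8\tau\le4-\tau$ on it. By (6) again, the quadratic polynomial $f(\cdot,y)-f(x,y)$ is bounded in absolute value by $3w$ on $W$. Lemma 1 gives $f(u,y)\le9\tau\le\epsilon^2$. Thus $\|u-\mu_i\|_A\le(1+\epsilon)r_i$, and $u\in C_i$.

This proves property 2 of Lemma 3, and all points are decisive. Since $\ell$ is a constant and $1/\xi$ is polynomial in $d$, all parameters are polynomial as claimed. ∎

**Remark 1.** If $g$ can be evaluated and is steep on all of $[0,2]$, the bound can be made polynomial in $1/\epsilon$ as well. Then (6) holds with $4$ in place of $4-\tau$, so each score determines $f(x,z_j)$ within $3w$. Group $S$ by the average of these $\ell$ estimates, in bins of width $w$. This gives $K=O(1/w)$. The argument of Case 1 applies with $7w$ in place of $3w$, and yields $\|u-\mu_i\|_A\le(1+\epsilon)r_i$.

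## 4 Lower Bounds

We hide one exceptional point among exponentially many candidates. All other queries must then behave almost as if the embedding were fixed.

Generate the coins from independent uniform variables $\zeta_{xy}\in[0,1]$: a same-cluster pair receives $1$ when $\zeta_{xy}$ is at most its confirmation probability. A *reference oracle* $Q_0$ answers each pair by a fixed function of that pair and $\zeta_{xy}$.

**Lemma 4.** *Consider a random instance on a fixed set $\mathcal X$, independent of the $\zeta_{xy}$, whose clustering is uniform over $N$ possibilities. Suppose that $\Pr[Q(x,y)\ne Q_0(x,y)]\le\alpha$ for every pair. Then an algorithm making at most $T$ queries succeeds with probability at most $T\alpha+1/N$.*

*Proof.* We may assume that no query is repeated. Run the algorithm against $Q_0$. Its output is independent of the instance, so it is correct with probability at most $1/N$. Given the past of this run, the instance and the variable $\zeta_{xy}$ of the next query still have their original joint distribution. So $Q$ differs from $Q_0$ on some queried pair with probability at most $T\alpha$. Otherwise the run against $Q$ is identical. ∎

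**The candidate points.** Let $\beta\in(0,1)$ with $e^{\beta^2d/2}\ge2$. Let $N$ be the largest power of two that is at most $\frac12e^{\beta^2d/2}$. Take a random binary linear code of length $d$ with $N$ messages, and write its words as vectors in $\{\pm1/\sqrt d\}^d$. Hoeffding's inequality and a union bound over the nonzero messages give a choice of unit vectors $x_1,\dots,x_N$ with
$$|x_i^\top x_{i'}|\le\beta\quad(i\ne i'),\qquad N>\tfrac14e^{\beta^2d/2}. \tag{7}$$
Because the code is linear, any $x_j$ can be sent to any other by coordinate sign changes that permute the whole set.

**Theorem 4.** *Let $\gamma>1$, $0<b\le1/2$ and $0\le a\le b$. Put*
$$\alpha=g(a)-g(b)+\frac{24\gamma ad}{b}+32\exp\Big(-\frac{b^2d}{1152\gamma^2}\Big).$$
*For every $\nu$ and every algorithm making at most $T$ queries, there is an instance with $m=1$, $k=2$ and $n\le2^d$ on which the success probability is at most $(T+1)\alpha$.*

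*Proof.* Assume $\alpha<1$, since otherwise there is nothing to prove. Use (7) with $\beta=b/(24\gamma)$, so that $N>8$. Let $\mathcal X=\{x_1,\dots,x_N\}$. Draw distinct indices $j,j'$ uniformly, and draw $\omega$ uniformly from $[-\beta/\sqrt d,\beta/\sqrt d]^d$. Set
$$A=(4\gamma x_j+x_{j'}+\omega)^\top,\qquad C_1=\mathcal X\setminus\{x_j\},\qquad C_2=\{x_j\}.$$
The point $x_{j'}$ determines the radius of $C_1$. It is hidden too, since queries against it could reveal $A$.

Up to an error of $6\gamma\beta=b/4\le1/8$, the map $A$ sends $x_j$ to $4\gamma$, sends $x_{j'}$ to $1$, and sends every other point to $0$. Hence $|A\mu_1|\le1/4$ and $1/2\le r_1\le3/2$. The $\gamma$-margin holds, and each point is closest to its own center.

Fix a pair $x,y$. It includes $x_j$ or $x_{j'}$ with probability at most $4/N$. Otherwise $\|x-y\|_A/r_1\le b$.

Some coordinate of $x-y$ has absolute value $2/\sqrt d$. So $A(x-y)$ has an independent summand that is uniform on an interval of length $4\beta/d$. Therefore
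$$\Pr\big[\|x-y\|_A/r_1<a\big]\le\Pr\big[|A(x-y)|<2a\big]\le ad/\beta .$$

Let $Q_0(x,y)=\mathbf 1[\zeta_{xy}\le g(b)]$. It differs from $Q(x,y)$ with probability at most $4/N+ad/\beta+g(a)-g(b)\le\alpha$. Apply Lemma 4, note that $1/N\le\alpha$, and fix a worst instance. ∎

Taking $a=0$ and $b=1/2$ shows that the perfect oracle, like every constant profile, needs $2^{\Omega(d)}$ queries for fixed $\gamma$. With unrestricted hidden dimension, a flat spot away from zero is also an obstacle.

**Theorem 5.** *Suppose that $g$ is not steep on $[0,s_1]$, where $s_1<2$. Let*
$$1<\gamma<\gamma_0:=\Big(1+\tfrac12\sqrt{4-s_1^2}\Big)^{1/2}$$
*and $\nu\le\gamma$. Then the instances with $k=2$ and unrestricted hidden dimension are not tractable.*

*Proof.* Fix any $\kappa>0$. There are arbitrarily short intervals $[s,s+w]\subseteq[0,s_1]$ with $g(s)-g(s+w)\le w^\kappa$, since otherwise monotonicity would make $g$ steep. Take such an interval, and let $s_*=s+w/2$. All estimates below are as $w\to0$, uniformly in $s$.

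Use (7) with $\beta=w^3$ and $d=\lceil w^{-7}\rceil$. Then $N>\frac14e^{1/(2w)}$, and the mean of any $N-1$ of the vectors has norm $O(w^{3/2})$.

*Case 1: $s_*\le5/4$.* Put $\sigma=s_*/\sqrt2$ and $\theta=\sqrt{1-\sigma^2}$. Use the points, the random indices and the clusters from the proof of Theorem 4, with
$$Ax=\big((4\gamma x_j+\theta x_{j'})^\top x,\ \sigma x\big).$$
Then $\|A\mu_1\|=O(w^{3/2})$ and $r_1=1+O(w^{3/2})$. The margin holds, and each point is closest to its own center.

Every pair that avoids $x_j$ and $x_{j'}$ has normalized distance $s_*+O(w^{3/2})$, which lies in $[s,s+w]$. Take $Q_0(x,y)=\mathbf 1[\zeta_{xy}\le g(s)]$.

*Case 2: $s_*>5/4$.* Define positive $\theta,\sigma$ by $\theta^2=(s_*^2-1)/3$ and $\sigma^2=1-\theta^2$. Then $\theta^2\ge3/16$ and $\sigma^2\ge(4-s_1^2)/3$, so $\sigma+\theta\ge\gamma_0$. Let $\mathcal X\subset\mathbb R^{d+2}$ consist of
$$u_i=(x_i,1,0),\qquad v_i=(0,-1,i),\qquad y_i=(0,2+\sigma/\theta,i)\qquad(1\le i\le N).$$
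Draw $j$ uniformly, and let $A(x,t,t')=\sigma x+t\theta x_j$. Thus
$$Au_i=\sigma x_i+\theta x_j,\qquad Av_i=-\theta x_j,\qquad Ay_i=(\sigma+2\theta)x_j .$$
Let $C_2$ consist of $u_j$ and all the $y_i$, and let $C_1$ be the rest.

Up to errors $O(w^{3/2})$, the embedded centers are $0$ and $(\sigma+2\theta)x_j$, and the radii are $1$ and $\theta<1$. Every point is at distance at least $\sigma+\theta-O(w^{3/2})$ from the other center. So for small $w$ the $\gamma$-margin holds, and each point is closest to its own center.

By the symmetry of the code, $r_1$ is exactly the same for every $j$. The pairs that avoid $u_j$ are of four kinds.

- Pairs from different clusters receive $-1$.
- Two $v$'s, or two $y$'s, are at hidden distance $0$.
- The pair $u_i,u_{i'}$ has normalized distance $\sigma\|x_i-x_{i'}\|/r_1$, which does not depend on $j$.
- The pair $u_i,v_{i'}$ has normalized distance $\sqrt{\sigma^2+4\theta^2}+O(w^{3/2})=s_*+O(w^{3/2})$, which lies in $[s,s+w]$.

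Let $Q_0$ reproduce the first three kinds exactly, and use the threshold $g(s)$ for the fourth.

In both cases, Lemma 4 applies with $\alpha=w^\kappa+4/N$. So $\Omega(w^{-\kappa})$ queries are necessary, while the dimension and $\log n$ are $O(w^{-7})$. Since $\kappa$ is arbitrary, no polynomial bound holds. ∎

**Proof of Theorem 1.** Part 2 follows from Theorems 3 and 5.

For part 1, suppose that $g$ is responsive at zero. Apply Theorem 2 with $\epsilon=\min\{1,\gamma-1\}$, $b=\min\{s_0,\epsilon/(7\sqrt d)\}$ and $a=\Delta=b^\kappa$. Then $t=1$, and the bound is polynomial for fixed $m$.

Suppose instead that $g$ is not responsive at zero. For every $\kappa>5$, there are arbitrarily small $s$ with $g(s^\kappa)-g(s)<s^\kappa$. Apply Theorem 4 with $a=s^\kappa$, $b=s$ and $d=\lceil s^{-3}\rceil$. For small $s$,
$$\alpha\le s^\kappa+48\gamma s^{\kappa-4}+32e^{-1/(1152\gamma^2s)}\le s^{\kappa-5}.$$
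So $\Omega(d^{(\kappa-5)/3})$ queries are necessary on instances with $\log_2n\le d$. Since $\kappa$ is arbitrary, the family is not tractable. ∎

Finally, we return to the oracle of Kim and Ghosh. Its query complexity is not monotone in $\rho$.

**Corollary 1.** *Fix $m$, $\gamma>1$ and $\nu\le\gamma$, and let $\epsilon=\min\{1,\gamma-1\}$. Consider a $(\nu,\rho)$ local distance-weak oracle with a hidden linear embedding, where $\rho$ is known and may depend on $d$.*

1. *If $\rho^2d/\log d\to\infty$, then $\exp(\Omega(\rho^2d))$ queries are necessary, and recovery is not tractable.*
2. *If $\rho\le\epsilon/21$, then $(k\rho^{-1}\log(2n))^{O(1)}(d+1)^{O(1+\rho^2d)}$ queries suffice. In particular, recovery is tractable for $d^{-O(1)}\le\rho\le\epsilon/(21\sqrt d)$.*
3. *If $\rho=d^{-\omega(1)}$, recovery is not tractable.*

*Proof.* For part 1, use Theorem 4 with $a=0$ and $b=\min\{2\rho,1/2\}$. For part 2, use Theorem 2 with $a=2\rho$, $b=3\rho$ and $\Delta=1$, together with $D_t\le(d+1)^t$. For part 3, use Theorem 4 with $a=3\rho$ and $b=1/2$. ∎

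## 5 Conclusion and Future Work

Under a hidden linear embedding, not-sure answers can reduce the cost of exact clustering from exponential to polynomial in the data dimension. For oracles that recognize all pairs from different clusters, we determined which monotone profiles have this effect, both in fixed and in unrestricted hidden dimension.

The polynomials are large and have not been optimized. Their degree depends on the profile, and on $m$ or $\gamma$ in the two parts of Theorem 1. It remains open whether Theorem 3 extends to $\nu>\gamma$, and whether its dependence on the margin can be made polynomial without knowing $g$. Nonlinear embeddings, including t-SNE itself, are not covered by our results.
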